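\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{conv}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\begin{document}

\title{Calibration without Convexity\\ Best-Response Consistency with Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With partial monitoring, best-response areas need not be convex, and calibration-based algorithms begin by cutting them into convex cells. We ask whether this step is needed. For which closed sets $B_1,\ldots,B_L$ can a predictor ensure that the average state, on the stages where he announces $l$, approaches $B_l$?

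We show that this is possible exactly when $L$ points, the $l$-th one confined to $B_l$, can win a deterministic pursuit game in which the frequencies of the announcements play no role. The rate is then $O(n^{-1/2})$ with full monitoring and $O(n^{-1/3})$ with partial monitoring. It is sufficient that the $B_l$ have convex subsets covering the state space. For $L\geq2$, we prove that this condition is necessary in dimension one and for two sets in the plane, and in no other case. In dimension four, two announcements can succeed where arbitrarily many convex cells would be required.

\bigskip

\textsl{Key Words:} Repeated games, Calibration, Partial Monitoring, Internal Regret, Non-convex Approachability, Pursuit games
\end{abstract}

Dawid \cite{Dawid} proposed to test a predictor by grouping the stages according to his announcement, and comparing each announcement with the average state of its group. Foster \& Vohra \cite{FV98,FV97} proved that a randomizing predictor can pass this test, and that best responses to his predictions have no internal regret. The second result uses a feature of full monitoring: the beliefs to which an action is a best response form a convex set, so the groups that lead to the same action can be merged.

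\medskip

With partial monitoring, the decision maker can learn at most a \textsl{flag}, the vector of the laws of his signals. Rustichini \cite{Rustichini} evaluated a mixed action by its worst payoff compatible with the flag, and Lehrer \& Solan \cite{LS} defined the corresponding internal regret. Perchet \cite{Perchet} showed that finitely many mixed actions provide a best response to every flag, and observed that their best-response areas may be neither convex nor connected. He cut them into polytopes, calibrated with respect to these polytopes, and obtained the optimal rate $O(n^{-1/3})$.

On the stages attached to one polytope, the law played by this algorithm is asymptotically a best response to the average flag. On all the stages where one law is played, it need not be. What survives the merging is a bound on the regret, expressed with realized payoffs that the decision maker does not observe. This raises the question studied here: \textsl{can one calibrate with respect to the best-response areas themselves?} These areas can form any covering by finite unions of polytopes (Proposition \ref{universal}), so we consider arbitrary closed sets $B_1,\ldots,B_L$.

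\medskip

There is a natural guess. If the $B_l$ have convex subsets that still cover the state space, which we call a \textsl{convex shrinking}, then Blackwell's theorem \cite{Blackwell} gives a calibrated strategy, as in Theorem 3.2 of \cite{Perchet}. Later work suggests that the converse should hold. The approachability rates of Mannor, Perchet \& Stoltz \cite{MPS} and Kwon \& Perchet \cite{KP} concern convex targets. Noarov \& Roth \cite{NR} showed, under mild conditions, that a continuous real-valued statistic can be multicalibrated if and only if it is elicitable, the obstruction being a non-convex level set. Statistics such as the variance are calibrated together with auxiliary ones that restore convexity, see Jung et al.\ \cite{Jung} and Gupta et al.\ \cite{Gupta}. The general characterization of approachable sets by Hou \cite{Hou} and Spinat \cite{Spinat} is our starting point, but it does not say whether the guess is right. To our knowledge, the question has not been considered for sets that overlap.

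\medskip

We have two main results. Theorem \ref{thmpursuit} states that calibration is possible if and only if $L$ points, the $l$-th one confined to $B_l$, can keep catching requests by moving straight towards them. Theorem \ref{thmclass} settles the guess in every dimension $d$ and for every $L\geq2$: it is right if $d=1$ or $d=L=2$, and wrong otherwise. For a class of coverings built from graphs, the difference can be described exactly (Theorem \ref{thmlists}). A convex shrinking exists when a coloring problem has a solution, whereas calibration only requires that its forced choices lead to no contradiction.

The pursuit game resembles eternal domination in graphs, where mobile guards can outperform every fixed partition into cliques, see Goddard, Hedetniemi \& Hedetniemi \cite{GHH} and Klostermeyer \& MacGillivray \cite{KM}. Those results do not apply here, since Nature may interrupt a move at any time.

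\medskip

Section 1 treats full monitoring and contains both main results. Section 2 determines the games with partial monitoring in which each law can be made a best response to its own average flag. Section 3 gives an application to the variance and two open questions. The approachability lemma that we use is proved in the Appendix.

\section{Full monitoring}

\subsection{Model and definitions}

Let $\mathcal{J}$ be a finite set of points of a Euclidean space, called states. Its convex hull $K$ has dimension $d$. In the usual setting, $K$ is the simplex of probabilities over $J=d+1$ outcomes. Let $\mathcal{B}=\{B_l;\ l\in\mathcal{L}\}$ be a family of $L$ non-empty closed subsets of $K$. They may overlap or even coincide.

At stage $n$, a predictor chooses $l_n\in\mathcal{L}$ and Nature simultaneously chooses $j_n\in\mathcal{J}$. Both may randomize, and both observe the past. Let $N_n(l)=\{m\leq n;\ l_m=l\}$ and let $\bar{\jmath}_n(l)$ be the average state on this set. The calibration error is
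\[\mathcal{E}_n=\sum_{l\in\mathcal{L}}\frac{|N_n(l)|}{n}\,\dist\big(\bar{\jmath}_n(l),B_l\big),\]
where unused announcements contribute zero.

\begin{definition}
A strategy of the predictor is calibrated with respect to $\mathcal{B}$ if $\mathcal{E}_n\to0$ almost surely against every strategy of Nature. The family $\mathcal{B}$ is calibratable if such a strategy exists.
\end{definition}

\begin{definition}
A convex shrinking of $\mathcal{B}$ is a family of closed convex sets $C_l\subset B_l$ whose union is $K$. The convex number of $\mathcal{B}$ is the least number of convex sets, each contained in some $B_l$, that cover $K$.
\end{definition}

We identify $y\in K$ with the vector $(1,y)$ of a Euclidean space $E$, and set $R=\max_{y\in K}\|(1,y)\|$. Define
\[w_n=\Big(\sum_{m\in N_n(l)}j_m\Big)_{l\in\mathcal{L}}\in E^L,\qquad \widehat{B}_l=\{tz;\ t\geq0,\ z\in B_l\},\qquad \mathcal{T}_{\mathcal{B}}=\prod_{l\in\mathcal{L}}\widehat{B}_l.\]
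For $z,z'\in K$ and $t,t'\geq0$, the first coordinate gives $|t-t'|\leq\|tz-t'z'\|$. Hence $t\|z-z'\|\leq(1+R)\|tz-t'z'\|$, and
\begin{equation}\label{compare}
\dist(w_n,\mathcal{T}_{\mathcal{B}})\leq n\,\mathcal{E}_n\leq(1+R)\sqrt{L}\,\dist(w_n,\mathcal{T}_{\mathcal{B}}).
\end{equation}

\begin{definition}\label{defviable}
A non-empty closed set $\mathcal{V}\subset E^L$ is viable if, for all $w\in\mathcal{V}$ and $y\in K$, there are non-decreasing functions $m_l:[0,\infty)\to[0,\infty)$ such that
\[\sum_{l}m_l(t)=t\quad\mbox{and}\quad\big(w_l+m_l(t)y\big)_{l\in\mathcal{L}}\in\mathcal{V},\qquad\forall t\geq0.\]
\end{definition}

The condition on the sum only fixes a parametrization. It is enough to have continuous non-decreasing functions that start at $0$ and whose sum is unbounded. Once normalized, the $m_l$ are 1-Lipschitz. By the Arzel\`a--Ascoli theorem, their existence therefore passes from a set to its closure. In particular, if a closed set contains a viable set, it contains a largest one, the closure of their union.

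The next lemma is a version of results of Blackwell \cite{Blackwell}, Hou \cite{Hou} and Spinat \cite{Spinat}. The link between approachability and viability is due to As Soulaimani, Quincampoix \& Sorin \cite{AQS}. We prove it in Appendix \ref{app}, because our definition assumes no uniformity in the convergence.

\begin{lemma}\label{approach}
Let $\mathcal{T}\subset E^L$ be a closed cone, convex or not.
\begin{itemize}
\item[i)] Assume that $\mathcal{T}$ contains a viable set, and let $\mathcal{V}$ be the largest one. Then $0\in\mathcal{V}$. For every $p\in E^L$ and every point $w$ of $\mathcal{V}$ nearest to $p$, there is $\lambda(p)\in\Delta(\mathcal{L})$ such that
\begin{equation}\label{rule}
\sum_l\lambda_l(p)\,\langle p_l-w_l,y\rangle\leq0,\qquad\forall y\in K.
\end{equation}
Drawing $l_{n+1}$ from $\lambda(w_n)$ ensures that $\mathbb{E}[\dist(w_n,\mathcal{V})^2]\leq R^2n$, and that $\dist(w_n,\mathcal{V})/n\to0$ almost surely.
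\item[ii)] Otherwise, there is $\delta>0$ such that, for every strategy of the predictor, some fixed sequence of states gives $\limsup_n\dist(w_n,\mathcal{T})/n\geq\delta$ with probability at least $\delta$.
\end{itemize}
\end{lemma}

\subsection{A na\"ive criterion, based on convexity}

We first explain why convexity seems unavoidable. If a belief is compatible with only some of the announcements, Nature can insist on it until they are used.

\begin{lemma}\label{feed}
Let $\mathcal{V}\subset\mathcal{T}_{\mathcal{B}}$ be viable with $0\in\mathcal{V}$, and let $\mathcal{A}\subset\mathcal{L}$. Assume that $y_1,\ldots,y_r\in K$ belong to no $B_l$ with $l\notin\mathcal{A}$. Then, for all $t_1,\ldots,t_r\geq0$, there are $\mu_{li}\geq0$ such that
\[\Big(\sum_i\mu_{li}y_i\Big)_{l\in\mathcal{L}}\in\mathcal{V}\quad\mbox{and}\quad\sum_{l\in\mathcal{A}}\mu_{li}=t_i\ \mbox{ for every }i.\]
\end{lemma}
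\textbf{Proof.} Apply Definition \ref{defviable} to $w=0$ and $y_1$. Some $m_l$ is unbounded. For this $l$, the vector $(w_l+m_l(t)y_1)/m_l(t)\in\widehat{B}_l$ tends to $y_1$, so $l\in\mathcal{A}$. We can therefore stop when $\sum_{l\in\mathcal{A}}m_l(t)=t_1$. Repeat from the point reached with $y_2$, and so on. $\hfill\Box$

\begin{corollary}\label{private}
If $\mathcal{B}$ is calibratable, then $B_l$ contains the convex hull of $B_l\setminus\bigcup_{k\neq l}B_k$. In particular, if each $B_l$ is the closure of this private part, then each $B_l$ is convex.
\end{corollary}
\textbf{Proof.} Use (\ref{compare}), Lemma \ref{approach}, and Lemma \ref{feed} with $\mathcal{A}=\{l\}$. $\hfill\Box$

\medskip

A polytopial complex of $K$ is a finite covering $\{P(k)\}$ by $d$-dimensional polytopes with disjoint interiors. Call a strategy \textsl{calibration-based} if it runs a strategy calibrated with respect to such a complex and, when the latter selects $k$, announces $l(k)$ for a fixed map $l(\cdot)$. The algorithms of \cite{Perchet} have this form.

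\begin{proposition}\label{based}
If a calibration-based strategy is calibrated with respect to $\mathcal{B}$, then $\mathcal{B}$ has a convex shrinking.
\end{proposition}
\textbf{Proof.} Work in the game whose announcements are the indices $k$. Almost surely, every limit point of the bounded sequence $w_n/n$ lies in the closed cone
\[\mathcal{T}=\Big\{w\in\prod_k\widehat{P}(k);\ \sum_{k:\,l(k)=l}w_k\in\widehat{B}_l\ \mbox{ for every }l\Big\}.\]
By Lemma \ref{approach}, $\mathcal{T}$ contains a viable set that contains $0$. Fix $l$ and apply Lemma \ref{feed} to $\mathcal{A}=\{k;\ l(k)=l\}$ and to interior points $y_i$ of the corresponding polytopes. It gives $\sum_it_iy_i\in\widehat{B}_l$ for all $t_i\geq0$. Since $B_l$ is closed, it contains the convex hull of these polytopes. $\hfill\Box$

\subsection{Calibration and pursuit sets}

When the sets overlap, the predictor has a choice of announcement, and may base it on the current averages and frequencies. We now show that the frequencies can be discarded.

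\begin{definition}
A non-empty compact set $\mathcal{Z}\subset K^L$ is a pursuit set if, for every configuration $z\in\mathcal{Z}$ and every request $y\in K$, there are continuous non-decreasing functions $\theta_l:[0,1]\to[0,1]$ with $\theta_l(0)=0$, $\max_l\theta_l(1)=1$ and
\[\Big((1-\theta_l(t))z_l+\theta_l(t)y\Big)_{l\in\mathcal{L}}\in\mathcal{Z},\qquad\forall t\in[0,1].\]
\end{definition}
Thus the $L$ points can slide towards any request, at speeds of their choice and without leaving $\mathcal{Z}$, until one of them reaches it. If $\{C_l\}$ is a convex shrinking with non-empty members, then $\prod_lC_l$ is a pursuit set.

\begin{theorem}\label{thmpursuit}
The family $\mathcal{B}$ is calibratable if and only if $\prod_lB_l$ contains a pursuit set. In that case, some calibrated strategy ensures
\[\mathbb{E}[\mathcal{E}_n]\leq R(1+R)\sqrt{L/n},\qquad\forall n\geq1.\]
Otherwise, there is $\delta>0$ such that every strategy has, on some fixed sequence of states, $\limsup_n\mathcal{E}_n\geq\delta$ with probability at least $\delta$.
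\end{theorem}
\textbf{Proof.} By (\ref{compare}) and Lemma \ref{approach}, it suffices to show that $\mathcal{T}_{\mathcal{B}}$ contains a viable set if and only if $\prod_lB_l$ contains a pursuit set.

Let $\mathcal{V}$ be the largest viable subset of $\mathcal{T}_{\mathcal{B}}$. Given positive numbers $c_l$, the map $w\mapsto(c_lw_l)_l$ preserves $\mathcal{T}_{\mathcal{B}}$. It also sends viable sets to viable sets, since one can replace $m_l$ by $c_lm_l$ and reparametrize. Hence \textsl{$\mathcal{V}$ is invariant under independent rescalings of its $L$ components}.

Among the supports $\{l;\ w_l\neq0\}$ of the elements of $\mathcal{V}$, choose one, $\mathcal{A}$, that is maximal for inclusion. Set
\[\mathcal{Z}=\Big\{z\in\prod_lB_l;\ (\mathbf{1}_{l\in\mathcal{A}}\,z_l)_l\in\mathcal{V}\Big\}.\]
This set is compact, and it is non-empty by invariance. Given $z\in\mathcal{Z}$ and $y\in K$, let $m_l$ be the functions that Definition \ref{defviable} associates with $(\mathbf{1}_{l\in\mathcal{A}}z_l)_l$ and $y$. Supports only grow along this path, so $m_l=0$ for $l\notin\mathcal{A}$. Put $\theta_l=m_l/(1+m_l)$. Then
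\[(1-\theta_l)z_l+\theta_ly=\frac{z_l+m_ly}{1+m_l},\]
and these configurations belong to $\mathcal{Z}$ by invariance. As $t\to\infty$, they converge in $\mathcal{Z}$ and $\max_l\theta_l\to1$. Mapping $[0,\infty]$ onto $[0,1]$ shows that $\mathcal{Z}$ is a pursuit set.

Conversely, let $\mathcal{Z}\subset\prod_lB_l$ be a pursuit set, and let $\mathcal{V}_0=\{(c_lz_l)_l;\ c_l>0,\ z\in\mathcal{Z}\}$. Given such a point and a request $y$, put $m_l=c_l\theta_l/(1-\theta_l)$, up to the first time at which some $\theta_l$ equals $1$. The sum of the $m_l$ is unbounded, and
\[c_lz_l+m_ly=(c_l+m_l)\big((1-\theta_l)z_l+\theta_ly\big),\]
so the path stays in $\mathcal{V}_0$. The closure of $\mathcal{V}_0$ is therefore a viable subset of $\mathcal{T}_{\mathcal{B}}$. $\hfill\Box$

\medskip

We shall use two elementary facts about pursuit sets. Given $z\in\mathcal{Z}$ and $y\in K$, say that \textsl{the point $l$ can move} if replacing $z_l$ by $(1-\theta)z_l+\theta y$ keeps the configuration in $\mathcal{Z}$ for all small $\theta>0$.

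\begin{lemma}\label{local}
Let $\mathcal{Z}\subset K^L$ be non-empty and compact, with projections $Z_l\subset K$.
\begin{itemize}
\item[i)] If, for all $z\in\mathcal{Z}$ and $y\in K$, some point can move, then $\mathcal{Z}$ is a pursuit set.
\item[ii)] If $\mathcal{Z}$ is a pursuit set, the $Z_l$ cover $K$. Moreover, if $y$ lies in no $Z_k$ with $k\neq l$, then $[x,y]\subset Z_l$ for every $x\in Z_l$.
\end{itemize}
\end{lemma}
\textbf{Proof.} i) Fix $z$ and $y$, and consider the continuous non-decreasing paths $\theta$ in $[0,1]^L$ that start at $0$ and keep the configuration in $\mathcal{Z}$. Parametrized by $\sum_l\theta_l$, they are 1-Lipschitz, so there is a longest one. If it ended with all $\theta_l<1$, it could be extended.

ii) Some point reaches each request. Under the additional assumption it must be the point $l$, whatever its initial position $x\in Z_l$. $\hfill\Box$

\subsection{When convexity is necessary}

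\begin{proposition}\label{line}
If $\mathcal{B}$ is calibratable, it remains so when each $B_l$ is replaced by a suitable connected component. If $d=1$, it has a convex shrinking.
\end{proposition}
\textbf{Proof.} A connected component of a pursuit set is a pursuit set. Its projections are connected and cover $K$. When $d=1$, they are segments. $\hfill\Box$

\medskip

One might have hoped to leave an announcement unused until its frequency is negligible, and then to reuse it in another component. Proposition \ref{line} shows that this never helps to achieve calibration.

\begin{proposition}\label{plane}
If $d=L=2$, every calibratable family has a convex shrinking.
\end{proposition}
\textbf{Proof.} Let $Z_1,Z_2$ be the projections of a pursuit set. The sets $O_l=K\setminus Z_l$ are disjoint, and we may assume that neither is empty. The kernel of $Z_1$, \textsl{i.e.}\ the set of $y$ such that $[x,y]\subset Z_1$ for all $x\in Z_1$, is a closed convex subset of $Z_1$. By Lemma \ref{local}, it contains $O_2$. Symmetrically, the kernel of $Z_2$ contains $O_1$. It follows that a ray from a point of $O_1$ through a point of $O_2$ leaves $K$ at a point of $O_2$. So $O_2$ meets the boundary $\partial K$, and so does $O_1$.

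Orient $\partial K$ counterclockwise. Let $Y_1$ be the set of $x\in\partial K$ such that some closed arc ending at $x$, possibly reduced to $x$, starts in $O_1$ and avoids $O_2$. Define $Y_2$ symmetrically. These two sets are disjoint, since of two arcs ending at $x$, one contains the starting point of the other. Let $X_l=\partial K\setminus Y_l$, so that $X_1\cup X_2=\partial K$ and $X_l\subset Z_l$. Let $C_l$ be the closed convex hull of $X_l$.

\textsl{The sets $C_1$ and $C_2$ cover $K$.} Otherwise, some $y\in K$ lies in two open half-planes that miss $X_1$ and $X_2$ respectively. Their intersection contains a ray from $y$. This ray meets $\partial K$, a contradiction.

\textsl{We have $C_1\subset Z_1$, and symmetrically $C_2\subset Z_2$.} Since $Z_1$ is closed, it suffices to show that no $a\in O_1$ belongs to $\conv(X_1)$.

Suppose first that $a\in\partial K$. If $a\in\conv(X_1)$, a side of $K$ carries three points $x,a,x'$, in this order, with $x,x'\in X_1$. Since $x'\notin Y_1$, the arc from $a$ to $x'$ contains a point $b\in O_2$. Then $a\in[x,b]\subset Z_1$, which is false.

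Suppose now that $a$ is an interior point. Let $Q$ be the closure of $O_2\cap\partial K$. Its convex hull lies in the kernel of $Z_1$, so $Q$ is seen from $a$ under an angle smaller than $\pi$. Let $b$ be the first point of $Q$ in this angle, counterclockwise, and let $b^*$ be the other end of the chord from $b$ through $a$. Then $b^*\in O_1$, for otherwise $a\in[b^*,b]\subset Z_1$. The arc from $b^*$ (included) to $b$ (excluded) avoids $O_2$, hence lies in $Y_1$. Thus $X_1$ lies on one side of the chord and meets it at most at $b$. So $a\notin\conv(X_1)$. $\hfill\Box$

\subsection{When convexity is not necessary}

Here is the idea, in a triangle $abc$. Two points must be able to reach the three vertices, and both are barred from the middle of every side. With convex sets this is impossible, as two vertices would be assigned to the same point. But suppose that the first point is at $a$ when $b$ is requested. Before the second point reaches $b$, the first can take a short step towards $b$. This takes it off the side $[a,c]$, and it can later reach $c$ by passing beside the obstacle. We have to organize such steps so that they resist all interruptions.

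\subsubsection{Caps and holes}

Assume that $d\geq2$ and that any two vertices of $K$ span an edge. This holds for simplices, and for the cyclic polytopes of $\mathbb{R}^4$, which have any number $J\geq5$ of vertices (Ziegler \cite{Ziegler}, Chapter 0).

For distinct vertices $a,b$, take an affine function $\psi$ with $\psi(a)=-1$ and $\psi(b)=2$. Take also an affine function $u$, non-negative on $K$ and vanishing there exactly on $[a,b]$. With $\varphi_{ab}=\psi-Mu$, define
\[U_{ab}=\{z\in K;\ \varphi_{ab}(z)>0\},\qquad\overline{U}_{ab}=\{z\in K;\ \varphi_{ab}(z)\geq0\}.\]
We call $U_{ab}$ the \textsl{cap} with \textsl{tail} $a$ and \textsl{head} $b$. The \textsl{hole} $H_{ab}=U_{ab}\cap U_{ba}$ contains the midpoint of $[a,b]$.

As $M$ increases, the compact set $\overline{U}_{ab}$ decreases to the segment $[(2a+b)/3,b]$. Hence, for $M$ large, some point of $K$ lies in no cap, and
\begin{equation}\label{caps}
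\overline{U}_{ab}\cap\overline{U}_{a'b'}\neq\emptyset\quad\Longrightarrow\quad b'=b\ \mbox{ or }\ (a',b')=(b,a).
\end{equation}
In a simplex we take
\[\varphi_{ab}(z)=2z(b)-z(a)-5\sum_{c\neq a,b}z(c),\]
and the barycenter lies in no cap. To check (\ref{caps}), let $z$ belong to both sets, with $b'\notin\{a,b\}$. Then $z(b)>0$ and $2z(b)\geq5z(b')\geq\frac52z(b)$, which is absurd. So $b'\neq b$ forces $b'=a$, and symmetrically $a'=b$.

For small $\theta>0$, the caps containing $(1-\theta)z+\theta y$ are those containing $z$, together with those for which $\varphi(z)=0<\varphi(y)$. We say that $z$ \textsl{enters} the latter. An entered cap $U$ contains $y$, and $z\in\overline{U}\setminus U$.

\subsubsection{Two announcements}

\begin{theorem}\label{thmtwo}
Give each edge of $K$ the color $1$ or $2$, arbitrarily. Let $B_l$ be $K$ minus the holes of the edges of color $l$. Then $\{B_1,B_2\}$ is calibratable.
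\end{theorem}
\textbf{Proof.} Give each cap the color of its edge. Let $\mathcal{Z}$ be obtained from $B_1\times B_2$ by excluding the configurations in which $z_1$ lies in a cap of color $1$ and $z_2$ in a cap of color $2$ with the same tail. This set is compact and non-empty.

Fix $z\in\mathcal{Z}$ and $y\in K$, and suppose that neither point can move. Then $z_1$ enters a cap $U_{ab}$ of color $1$, and
\begin{itemize}
\item[a)] either $z_2$ lies in a cap $U_{ac}$ of color $2$,
\item[b)] or $z_1$ lies in $U_{ba}$ or enters it.
\end{itemize}
Symmetrically, $z_2$ enters a cap $U_{a'b'}$ of color $2$, with the corresponding alternative. Both entered caps contain $y$ and their edges differ, so (\ref{caps}) gives $b'=b$ and $a'\neq a$.

Since $z_2\in\overline{U}_{a'b}$, every cap containing $z_2$ has head $b$ or tail $b$. This rules out a), where $c\neq b$ because of the colors. So b) holds. Since $y\in U_{a'b}$ and $a'\neq a$, (\ref{caps}) gives $y\notin U_{ba}$. Hence $U_{ba}$ is not entered, and $z_1\in U_{ba}$. By symmetry, $z_2\in U_{ba'}$. These two caps have the same tail, which contradicts $z\in\mathcal{Z}$. We conclude by Lemma \ref{local} and Theorem \ref{thmpursuit}. $\hfill\Box$

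\subsubsection{Coverings built from graphs}

Let $K$ be a simplex with $J\geq3$ vertices, and define the \textsl{corner} $U_b=\{z\in K;\ z(b)>5/7\}$. Its closure lies in $\overline{U}_{ab}$ for every $a\neq b$, so by (\ref{caps}) it meets no cap with another head. Also, $U_b\subset U_{ab}$ for every $a\neq b$.

Let $\mathcal{L}=\{0,1,\ldots,L-1\}$. For each $l\geq1$, take a graph $G_l$ on the vertices of $K$ and a set $A_l$ of vertices. Define
\begin{equation}\label{graphcover}
B_0=K\setminus\bigcup_bU_b,\qquad B_l=K\setminus\Big(\bigcup_{b\notin A_l}U_b\ \cup\bigcup_{ab\in G_l}H_{ab}\Big).
\end{equation}
The set $B_0$ is convex. A \textsl{coloring} gives each vertex $b$ a color $l\geq1$ with $b\in A_l$, so that no edge of $G_l$ has both ends of color $l$.

\textsl{Propagation} is the following procedure. As long as some vertex belongs to exactly one set $A_l$ and has a $G_l$-neighbor in $A_l$, delete this neighbor from $A_l$. Propagation \textsl{succeeds} if the final sets $A_l^*$ still cover the vertices.

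\begin{theorem}\label{thmlists}
The family (\ref{graphcover}) has a convex shrinking if and only if a coloring exists. It is calibratable if and only if propagation succeeds.
\end{theorem}
\textbf{Proof.} Given a convex shrinking, color each vertex by some $l$ such that $C_l$ contains it. Midpoints lie in holes, so this is a coloring. Conversely, given a coloring, let $C_0=B_0$ and let $C_l$ be the closed convex hull of the corners of color $l$. If $b$ does not have color $l$, then $C_l$ lies in the convex set $K\setminus U_{ab}$ for every $a\neq b$. It thus avoids $U_b$ and $H_{ab}$. Hence $C_l\subset B_l$.

\medskip

Assume that the family is calibratable, and let $Z_l$ be the projections of a pursuit set. No vertex lies in $Z_0$. We claim that, throughout propagation, every vertex lying in $Z_l$ belongs to $A_l$. This is true initially. If $b$ belongs only to $A_l$, Lemma \ref{local} gives $[a,b]\subset Z_l$ for all $a\in Z_l$. So no $G_l$-neighbor of $b$ lies in $Z_l$, and the deletion preserves the claim. Since the $Z_l$ cover $K$, propagation succeeds.

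\medskip

Assume finally that propagation succeeds. Call $U_{ab}$ an $l$-cap if $ab\in G_l$. Let $\mathcal{Z}$ be the set of $z\in\prod_lB_l$ such that, for all distinct $k,l\geq1$:
\begin{itemize}
\item[1)] if $b\notin A_l^*$, then $z_l$ lies neither in $U_b$ nor in an $l$-cap with head $b$;
\item[2)] an $l$-cap containing $z_l$ and a $k$-cap containing $z_k$ have different tails and different heads.
\end{itemize}
This set is compact. It contains the configuration in which all points are at the barycenter.

Fix $z\in\mathcal{Z}$ and $y\in K$. If $y\in B_0$, the point $0$ can move. Otherwise $y\in U_b$ for some $b$, and the only corners or caps that can be entered are $U_b$ and the $U_{ab}$. Suppose that no point can move. Then every $z_l$, $l\geq1$, enters one of them, so it lies in some $\overline{U}_{ab}$. By (\ref{caps}), every cap containing one of these points has head $b$ or tail $b$.

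Consider $l$ with $b\in A_l^*$. A small move of $z_l$ respects 1). So $z_l$ enters an $l$-cap $U_{ab}$, and doing so either puts it in $H_{ab}$ or violates 2). In the first case $z_l\in U_{ba}$ already. In the second, a $k$-cap containing some other $z_k$ has head $b$ or tail $a$, hence head $b$ in any event. Therefore
\begin{itemize}
\item[a)] either $z_l\in U_{ba}\setminus U_{ab}$ for some edge $ab$ of $G_l$,
\item[b)] or some $z_k$, $k\neq l$, lies in a $k$-cap with head $b$.
\end{itemize}
Suppose that some $z_l$ lies in an $l$-cap $U_{cb}$. Then $b\in A_l^*$ by 1), and 2) rules out b) for this $l$. So a) holds. But $z_l\in U_{cb}\cap U_{ba}$ forces $c=a$, which contradicts $z_l\notin U_{ab}$.

Hence b) never holds, and a) holds for every $l$ with $b\in A_l^*$. There is at least one such $l$. The caps in a) all have tail $b$, so by 2) there is exactly one. By 1), the vertex $a$ given by a) belongs to $A_l^*$. Propagation would have deleted it, a contradiction. So some point can move, and $\mathcal{Z}$ is a pursuit set. $\hfill\Box$

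\begin{remark}
Take $L=4$, the same graph $G$ for $l=1,2,3$, and all vertices in each $A_l$. The family is then always calibratable, while it has a convex shrinking if and only if $G$ is 3-colorable.
\end{remark}

\subsubsection{The classification}

\begin{theorem}\label{thmclass}
Let $d\geq1$ and $L\geq2$.
\begin{itemize}
\item[i)] If $d=1$ or $d=L=2$, a family is calibratable if and only if it has a convex shrinking.
\item[ii)] In every other case, the $d$-dimensional simplex has a calibratable covering by $L$ finite unions of polytopes that has no convex shrinking.
\item[iii)] For every $J\geq5$, some four-dimensional polytope with $J$ vertices has a calibratable covering by two finite unions of polytopes whose convex number is at least $J/(2\log_2J)$.
\end{itemize}
\end{theorem}
\textbf{Proof.} Point i) follows from Theorem \ref{thmpursuit} and Propositions \ref{line} and \ref{plane}.

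For ii), let first $L\geq3$ and $d\geq2$. In Theorem \ref{thmlists}, let $G_1$ and $G_2$ be complete, let $A_1$ and $A_2$ contain all vertices, and let the other $G_l$ and $A_l$ be empty. Propagation deletes nothing. There is no coloring, since there are at least three vertices.

Let now $L=2$ and $d\geq3$. In Theorem \ref{thmtwo}, give color $1$ to two disjoint edges and color $2$ to all others. A convex subset of $B_1$ misses an end of each of these two edges. The two missed vertices span an edge of color $2$, so no convex subset of $B_2$ contains both.

For iii), apply Theorem \ref{thmtwo} to a cyclic polytope. By Erd\H{o}s \cite{Erdos}, the edges of the complete graph on $J$ vertices can be two-colored so that every monochromatic clique has at most $2\log_2J$ vertices. The vertices contained in a convex subset of $B_l$ span no edge of color $l$, so they form such a clique. $\hfill\Box$

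\begin{remark}
By Proposition \ref{based}, no calibration-based strategy handles the coverings in ii), however fine its complex. Moreover, ii) and iii) remain true when the sets are slightly enlarged. Enlarging preserves calibratability, and the obstructions only use that finitely many points lie outside given closed sets.
\end{remark}

\section{Partial monitoring}

\subsection{Definitions}

We use the model of \cite{Perchet}. The decision maker and Nature have finite action sets $\mathcal{I}$ and $\mathcal{J}$, with $I=|\mathcal{I}|$. At stage $n$, the decision maker earns $\rho(i_n,j_n)$. He observes only a signal $s_n$ in a finite set $\mathcal{S}$, drawn from $s(i_n,j_n)$. The flag of $j$ is $\mathbf{s}(j)=(s(i,j))_{i\in\mathcal{I}}$. The maps $\rho$ and $\mathbf{s}$ are extended to mixed actions by taking expectations, and $\mathcal{F}=\mathbf{s}(\Delta(\mathcal{J}))$ is the polytope of flags. For $x\in\Delta(\mathcal{I})$ and $f\in\mathcal{F}$, let
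\[W(x,f)=\min\{\rho(x,y);\ y\in\Delta(\mathcal{J}),\ \mathbf{s}(y)=f\}.\]
There is a constant $M_W$ such that every $W(x,\cdot)$ is $M_W$-Lipschitz, see Lugosi, Mannor \& Stoltz \cite{LMS}.

Fix $\varepsilon\geq0$ and \textsl{distinct} laws $x(l)\in\Delta(\mathcal{I})$, $l\in\mathcal{L}$. Their $\varepsilon$-best-response areas are
\[B_l=\{f\in\mathcal{F};\ g_l(f)\leq\varepsilon\},\quad\mbox{where}\quad g_l(f)=\max_{x}W(x,f)-W(x(l),f).\]
We assume that none of them is empty. At stage $n$, a strategy selects $l_n$ and draws $i_n$ from a law whose distance to $x(l_n)$ tends to zero. This perturbation allows exploration. Let $\bar f_n(l)$ be the average of the flags $\mathbf{s}(j_m)$ over $N_n(l)$.

\begin{definition}
A strategy is $\varepsilon$-best-response consistent if, against every strategy of Nature,
\[\mathcal{G}_n=\sum_{l\in\mathcal{L}}\frac{|N_n(l)|}{n}\Big(g_l\big(\bar f_n(l)\big)-\varepsilon\Big)^+\longrightarrow0\quad\mbox{almost surely}.\]
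\end{definition}

The internal regret of \cite{LS,Perchet} compares $\max_xW(x,\bar f_n(l))$ with the realized average payoff on $N_n(l)$. Here it is compared with $W(x(l),\bar f_n(l))$, which is asymptotically no larger than that payoff. The present requirement is therefore stronger. The next example shows that it is strictly stronger.

\begin{example}
There are two actions, two signals and three outcomes. Whatever the action, the first signal has probability $0$, $1/2$ or $1$, according to the outcome. The first action pays $3$, $0$ or $3$ respectively, and the second always pays $1$. Identifying a flag with the probability $f$ of the first signal, we get
\[W(x,f)=6x_1\,|f-1/2|+x_2.\]
For $\varepsilon=0$, the area of the first action is $[0,1/3]\cup[2/3,1]$, and no other law is a best response to $0$ or to $1$. By Corollary \ref{private} and Theorem \ref{thmpartial} below, no finite family of distinct laws admits a $0$-best-response consistent strategy. Internally consistent strategies do exist, by \cite{Perchet}.
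\end{example}

\subsection{Best-response areas}

No covering by finite unions of polytopes can be excluded on the ground that it does not come from a game.

\begin{proposition}\label{universal}
Let $\{B_l;\ l\in\mathcal{L}\}$ be a covering of a $d$-dimensional polytope $K$ by finite unions of polytopes. There is a game with action set $\mathcal{L}$ and $d+1$ signals in which $\mathcal{F}$ is affinely isomorphic to $K$, the function $W$ is linear in $x$, and the pure action $l$ is a best response exactly on $B_l$.
\end{proposition}
\textbf{Proof.} Embed $K$ affinely in $\Delta(\mathcal{S})$, with $|\mathcal{S}|=d+1$. Write $B_l$ as a union of polytopes $P_{lk}$. The distance $D_{lk}$ to $P_{lk}$ in the supremum norm is convex and piecewise linear. So are
\[D=\sum_{l,k}D_{lk}\qquad\mbox{and}\qquad h_l=D-\min_kD_{lk}=\max_k\,(D-D_{lk}).\]
Let the outcomes be the vertices of the polytope
\[\Big\{(f,t)\in K\times\mathbb{R}^{L};\ h_l(f)\leq t_l\leq\max_KD\ \mbox{ for every }l\Big\}.\]
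Under the outcome $(f,t)$, action $l$ pays $t_l$ and the signal has law $f$. The averages of mixed outcomes are exactly the points of this polytope, so $W(x,f)=\sum_lx_lh_l(f)$. Finally $h_l\leq D$, with equality exactly on $B_l$, and the $B_l$ cover $K$. $\hfill\Box$

\subsection{An algorithm with the optimal rate}

Whether best-response consistency can be achieved depends only on the areas. The signals affect only the rate.

\begin{theorem}\label{thmpartial}
An $\varepsilon$-best-response consistent strategy exists if and only if $\prod_lB_l\subset\mathcal{F}^L$ contains a pursuit set. In that case, one such strategy ensures
\[\mathbb{E}[\mathcal{G}_n]\leq\frac{4M_W\big(1+\sqrt{1+I}\big)\sqrt{L(1+I^2)}}{n^{1/3}},\qquad\forall n\geq1.\]
\end{theorem}
\textbf{Proof.} Consider the game of Section 1 with $K=\mathcal{F}$, the states being the flags of the outcomes. By compactness, $g_l-\varepsilon$ is bounded away from zero outside each neighborhood of $B_l$. Hence $\mathcal{G}_n\to0$ implies $\mathcal{E}_n\to0$. A predictor who observes the flags can simulate the signals, and hence any strategy of the decision maker. The condition is therefore necessary, by the last statement of Theorem \ref{thmpursuit}.

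Conversely, if there is a pursuit set, let $\mathcal{V}\subset\mathcal{T}_{\mathcal{B}}$ and $\lambda(\cdot)$ be given by Lemma \ref{approach}. We estimate the flags by importance weighting, as in \cite{LMS,Perchet}. Start from $\widehat w_0=0$. At stage $n$, draw $l_n$ from $\lambda(\widehat w_{n-1})$, and then $i_n$ from
\[\widehat x_n=(1-n^{-1/3})\,x(l_n)+n^{-1/3}u,\]
where $u$ is uniform on $\mathcal{I}$. Obtain $\widehat w_n$ by adding to the component $l_n$ of $\widehat w_{n-1}$ the vector
\[e_n=\bigg(1,\Big(\frac{\mathbf{1}_{i=i_n,\,s=s_n}}{\widehat x_n(i)}\Big)_{i\in\mathcal{I},\,s\in\mathcal{S}}\bigg).\]
Given the past, $l_n$ and $j_n$, this vector has mean $(1,\mathbf{s}(j_n))$. Its expected squared norm is $1+\sum_i1/\widehat x_n(i)\leq1+I^2n^{1/3}$.

Inequality (\ref{rule}) holds at every $p\in E^L$, in particular at $\widehat w_{n-1}$. Expanding the squared distance from $\widehat w_n$ to the point of $\mathcal{V}$ nearest to $\widehat w_{n-1}$ gives
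\[\mathbb{E}\big[\dist(\widehat w_n,\mathcal{V})^2\big]\leq\mathbb{E}\big[\dist(\widehat w_{n-1},\mathcal{V})^2\big]+1+I^2n^{1/3}.\]
So the left-hand side is at most $(1+I^2)n^{4/3}$. The martingale $\widehat w_n-w_n$ satisfies the same second moment bound. Therefore
\[\mathbb{E}\big[\dist(w_n,\mathcal{V})^2\big]\leq4(1+I^2)\,n^{4/3}.\]
The stated rate follows from (\ref{compare}), since $R\leq\sqrt{1+I}$ and $\mathcal{G}_n\leq2M_W\mathcal{E}_n$.

The numbers $\mathbb{E}[\dist(w_n,\mathcal{V})^2]/n^2$ are summable along the squares $n=k^2$, which gives almost sure convergence along this subsequence. Between $k^2$ and $(k+1)^2$, the vector $w_n$ moves by at most $R(2k+1)$. Hence $\mathcal{G}_n\to0$ almost surely. $\hfill\Box$

\medskip

The perturbations change the expected average payoff by $O(n^{-1/3})$. For $\varepsilon=0$, this strategy therefore also has expected internal and external regret $O(n^{-1/3})$. That rate cannot be improved in general, see Cesa-Bianchi, Lugosi \& Stoltz \cite{CLS}.

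\begin{corollary}
For every $m\geq3$, there is a game with two actions and five signals such that:
\begin{itemize}
\item[i)] the two pure actions admit a $0$-best-response consistent strategy;
\item[ii)] no calibration-based strategy using these two laws has this property;
\item[iii)] at least $m$ convex sets are needed to cover $\mathcal{F}$ if the flags of each set must share a best response.
\end{itemize}
\end{corollary}
\textbf{Proof.} Apply Proposition \ref{universal} to a covering from Theorem \ref{thmclass} iii), with convex number at least $m$. Point i) follows from Theorem \ref{thmpartial}, and ii) from Proposition \ref{based} after simulating the signals. For iii), since $W$ is linear in $x$, flags that share a best response share a pure one. $\hfill\Box$

\section{Concluding remarks}

\subsection{Calibrating the variance}

The variance has non-convex level sets, and it is usually calibrated together with the mean \cite{Jung,Gupta}. In view of Theorem \ref{thmclass}, one may ask whether moving averages between non-convex sets could save announcements. It saves at most a constant factor.

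Let an outcome $x\in\{-1,0,1\}$ be represented by the state $(x,x^2)$. Then $K=\{(p,q);\ |p|\leq q\leq1\}$, and the variance is $q-p^2$. For $0<\varepsilon\leq1$, consider the families
\[B_l=\{(p,q)\in K;\ |q-p^2-v_l|\leq\varepsilon\},\qquad l\in\mathcal{L}.\]
The values $v_l$ may be repeated, so an announcement can carry arbitrary side information.

\begin{proposition}
The smallest calibratable family of this form has $\Theta(\varepsilon^{-3/2})$ members.
\end{proposition}
\textbf{Proof.} Cut the range of $p$ into intervals of length at most $\sqrt{\varepsilon}$. Over an interval with midpoint $c$, the affine function $q-2cp+c^2$ differs from the variance by at most $\varepsilon/4$. Cutting its range into intervals of length $\varepsilon$ gives $O(\varepsilon^{-3/2})$ convex cells in all. Each lies in a set of the required form.

For the lower bound, fix $v\in[1/4,1/2]$. Let $\mathcal{A}=\{l;\ |v_l-v|\leq\varepsilon\}$ and $a=|\mathcal{A}|$, which is positive since the $B_l$ cover $K$. Choose $p_1,\ldots,p_{2a}$ in $[-1/4,1/4]$, at least $1/(4a)$ apart. The points $y_i=(p_i,v+p_i^2)$ lie in $K$ and have variance $v$. Apply Lemma \ref{feed} with all $t_i=1$.

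For $l\in\mathcal{A}$ with non-zero weights $\mu_{li}$, let $c_l$ be the weighted mean of the $p_i$. The weighted mean of the $y_i$ lies in $B_l$, so its variance is at most $v+2\varepsilon$. This variance equals $v$ plus the weighted mean of $(p_i-c_l)^2$. Summing over these $l$, we obtain
\[\sum_{l}\sum_i\mu_{li}(p_i-c_l)^2\leq4a\varepsilon.\]
Each $c_l$ is at distance less than $1/(8a)$ from at most one $p_i$. So at least $a$ of the $p_i$ are at distance $1/(8a)$ or more from all the $c_l$, and the left-hand side is at least $1/(64a)$. Thus $a\geq1/(16\sqrt{\varepsilon})$.

Finally, $[1/4,1/2]$ contains at least $1/(12\varepsilon)$ values of $v$ spaced $3\varepsilon$ apart, and their sets $\mathcal{A}$ are disjoint. Hence $L\geq\varepsilon^{-3/2}/192$. $\hfill\Box$

\subsection{Open questions}

Theorem \ref{thmpursuit} is a geometric criterion, and it does not provide a decision procedure. We do not know whether calibratability is decidable for finite unions of rational polytopes. Our strategies require a projection on a non-convex cone, and we make no claim about their computational cost.

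The examples of Theorem \ref{thmclass} iii) have a fixed dimension but more and more states. We do not know whether the convex number of a calibratable family is bounded by a function of $L$ and of the number of states.

\appendix

\section{Proof of Lemma \ref{approach}}\label{app}

Say that a non-empty closed set $\mathcal{V}\subset E^L$ satisfies \textsl{Blackwell's condition} if, whenever $w$ is a point of $\mathcal{V}$ nearest to $w+\nu$,
\[\min_l\,\langle\nu_l,y\rangle\leq0,\qquad\forall y\in K.\]
We shall use the following inequality, valid for $m_l\geq0$ with $\sum_lm_l=t$:
\begin{equation}\label{expand}
\big\|\nu-(m_ly)_l\big\|^2\leq\|\nu\|^2-2t\min_l\,\langle\nu_l,y\rangle+R^2t^2.
\end{equation}

\subsection{Viability and Blackwell's condition}

These two properties are equivalent. If $\mathcal{V}$ is viable, the left-hand side of (\ref{expand}) is at least $\|\nu\|^2$ along a path issued from $w$. Letting $t\to0$ gives Blackwell's condition.

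Conversely, assume this condition, fix $y\in K$ and $h>0$, and start from a point of $\mathcal{V}$. At the current point $p$, with nearest point $w\in\mathcal{V}$, add $hy$ to a component $l$ such that $\langle p_l-w_l,y\rangle\leq0$. The squared distance to $\mathcal{V}$ increases by at most $R^2h^2$, so it is at most $R^2ht$ after $t/h$ steps. Interpolate linearly and let $h\to0$. The Arzel\`a--Ascoli theorem gives the functions of Definition \ref{defviable}.

\subsection{Proof of i)}

Dilations preserve $\mathcal{T}$ and viability. So the largest viable subset $\mathcal{V}$ is a closed cone, and it contains $0$. Blackwell's condition and the minmax theorem give (\ref{rule}). If $l_{n+1}$ is drawn from $\lambda(w_n)$, expanding the square yields
\[\mathbb{E}\big[\dist(w_{n+1},\mathcal{V})^2\big]\leq\mathbb{E}\big[\dist(w_n,\mathcal{V})^2\big]+R^2.\]
Almost sure convergence follows along the squares and then by interpolation, as in the proof of Theorem \ref{thmpartial}.

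\subsection{Proof of ii)}

For $w\in E^L$, define
\[\Phi_n(w)=\inf_{\sigma}\,\sup_{(j_m)}\ \mathbb{E}\bigg[\sup_{m\geq0}\frac{\dist(nw+w_m,\mathcal{T})}{n+m}\bigg],\qquad\Phi=\liminf_{n\to\infty}\Phi_n.\]
Here $\sigma$ ranges over the randomized strategies of the predictor, and $(j_m)$ over fixed sequences of states. A sequence drawn at random before the game cannot exceed this supremum. The functions $\Phi_n$ and $\Phi$ are 1-Lipschitz. The term $m=0$ shows that the closed set $\mathcal{W}=\{\Phi=0\}$ is contained in $\mathcal{T}$.

\medskip

\textsl{If $\mathcal{W}$ is non-empty, it satisfies Blackwell's condition.} Suppose that $w\in\mathcal{W}$ is nearest to $w+\nu$, and that $\min_l\langle\nu_l,y\rangle>0$ for some $y\in K$. By (\ref{expand}), for $h>0$ small enough, the compact set
\[Q=\Big\{(w_l+m_ly)_l;\ m_l\geq0,\ \sum_lm_l=h\Big\}\]
is disjoint from $\mathcal{W}$. Since the $\Phi_n$ are equi-Lipschitz, there is $\eta>0$ such that $\Phi_n>2\eta$ on $Q$ for all large $n$. Cover $Q$ by $r$ balls of radius $\eta/2$ centered in $Q$.

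Fix $\sigma$, and draw the first $k=\lceil hn\rceil$ states independently with mean $y$. The vector $w_k-(|N_k(l)|y)_l$ is a sum of $k$ martingale increments of norm at most $2R$. So for $n$ large, independently of $\sigma$, the point $w+w_k/n$ is within $\eta/2$ of $Q$ with probability at least $1/2$. Hence, for some center $w'$, the event $\{\|w+w_k/n-w'\|\leq\eta\}$ has probability at least $1/(2r)$.

Conditionally on this event, the later behavior of the predictor is a randomized strategy. Continue with a fixed sequence that makes the expectation defining $\Phi_n(w')$ at least $2\eta$ against it. Replacing $w'$ by $w+w_k/n$ costs at most $\eta$, and $(n+m)/(n+k+m)\geq n/(n+k)$. Therefore
\[\Phi_n(w)\geq\frac{1}{2r}\cdot\frac{n}{n+k}\cdot\eta\]
for all large $n$. This contradicts $\Phi(w)=0$.

\medskip

Now assume that $\mathcal{T}$ contains no viable set. Then $\mathcal{W}$ is empty, so $\Phi_n(0)>2\eta$ for some $\eta>0$ and all large $n$. Given a strategy of the predictor, we build a fixed sequence block by block.

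Suppose that the first $k$ states have been chosen, and take $n$ large with $n\geq k$ and $n\geq2Rk/\eta$. The behavior of the predictor after stage $k$ is a randomized strategy. The random variable in the definition of $\Phi_n(0)$ is at most $R$. Hence there is a finite block of states such that, with probability at least $\eta/(2R)$, some stage $k+m$ of this block satisfies
\[\dist(w_{k+m}-w_k,\mathcal{T})>\eta(n+m).\]
Since $\|w_k\|\leq Rk\leq\eta n/2$, this implies $\dist(w_{k+m},\mathcal{T})\geq\eta(k+m)/2$. By Fatou's lemma, this happens in infinitely many blocks with probability at least $\eta/(2R)$. As $R\geq1$, we can take $\delta=\eta/(2R)$. $\hfill\Box$

\end{document}
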